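\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\SE}{\ensuremath{\mathrm{SE}(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rank}{\operatorname{rank}}

\title{\bf The Lock-Out Exponent: Per-Feature Gating, Inertia,
and Lost Observability in Recursive $\SE$ Pose Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive pose estimator applies the chi-square test at its own prediction, so
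every rejection changes the next test. We study the stability of this loop when
the filter can be \emph{partly} locked out: some features are accepted and others
are not, or the position is corrected and the velocity is not. For a random-walk
motion model with any number of separately gated features, any observable
geometry, and random outliers of any rate below one and any law of finite
variance, we find the exact moment exponent of the error for every gate above the
feature dimension. It is set by the \emph{lock-out exponent} $\beta$, a minimum of
Dirichlet eigenvalues over the subspaces that accepted features can leave
unobserved. The $p$-th moment is bounded for $p<2(\beta-1)$ and grows as
$t^{1+p/2-\beta+o(1)}$ for $p>2(\beta-1)$. For a camera viewing a generic scene,
$95\%$ per-feature gates give unbounded mean-square error, whatever the number of
features and the Fisher information. For frame-level gating with motion models of
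every order, we prove that a fixed gate of order $p$ is necessary and sufficient
to bound the $p$-th moment. In particular the constant-velocity tracker can be
stabilized in mean square, but not by a $4.7$-sigma gate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Feng, Kao and Yu~\cite{fky} asked which statistic should decide whether a pose
estimator trusts a measurement. They showed that the influence of a measurement,
standardized by its own null covariance, is the chi-square statistic. They also
argued that gating on raw influence is harmful because it removes information
about weakly observable directions. Their statistic is evaluated at the true
pose, and they name integration into a complete back end as the next step.

A back end does not know the true pose. It tests each feature against its own
prediction, and then the chi-square gate also removes information selectively. If
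the error is large along some subspace, the features that see this subspace are
rejected, while those blind to it are still accepted. The accepted measurements
lose rank although the scene is well conditioned. The gate widens as the
covariance grows, but the error grows at the same rate. We call this a
\emph{lock-out}.

The difficulty is that an acceptance need not end a lock-out. One image point
corrects two of six directions, and one position fix does not determine a
velocity. The filter can therefore pass through arbitrarily many partly corrected
states, with uncertainty on several time scales, in an order selected by the
noise. Our contributions are as follows.

\begin{enumerate}
\item \textbf{The exact exponent for every geometry, with outliers.} For
per-feature gating under a random-walk model, one number $\beta$ determines the
critical moment of the error and the growth rate of all higher moments
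(Theorem~\ref{thm:main}). It does not depend on the outlier rate or law. A wide
gate gives the error moments that the measurements lack, and every gate destroys
moments that Gaussian measurements have.

\item \textbf{Redundancy does not help.} For a calibrated camera and any $n\ge3$
generic points, the mean-square threshold is $4+2\sqrt2\approx6.83$, above the
$95\%$ value $5.99$. It is independent of $n$ and of the spectrum of the Fisher
information (Proposition~\ref{prop:values}).

\item \textbf{Motion models of every order.} For constant-velocity,
constant-acceleration and all higher models, gated frame by frame, a fixed gate
$C(1+p)$ bounds the $p$-th moment. Explicit lower bounds show that this order is
optimal (Theorem~\ref{thm:inertial}).

\item \textbf{Influence bounds for every acceptance pattern.} Both theorems rest
on deterministic estimates that hold whichever measurements were accepted
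(Lemmas~\ref{lem:gains} and~\ref{lem:pattern}). No Gaussian approximation of the
gated error is made.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets
up the tracker. Section~\ref{sec:exponent} defines and evaluates $\beta$.
Sections~\ref{sec:influence} and~\ref{sec:stability} treat per-feature gating, and
Section~\ref{sec:inertial} treats higher-order motion.
Section~\ref{sec:diagnostics} tabulates the thresholds, and
Section~\ref{sec:discussion} lists what is not proved.

\section{Related work}
\label{sec:related}

\paragraph{Gating.}
Innovation gates are standard in tracking and in visual-inertial
odometry~\cite{barshalom,mourikis}. The closest analyses we know concern a single
step. They are the influence identity of~\cite{fky} and Or's computation of the
moments of a Gaussian innovation conditioned on passing the gate~\cite{or}.
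Neither addresses the stability of the loop. Saturated filters~\cite{yangboyd}
clip large innovations and do not discard them.

\paragraph{Intermittent observations.}
Sinopoli et al.~\cite{sinopoli} found a critical loss rate for Kalman filtering
when losses are independent of the state. There the error is Gaussian given the
losses, and outages have geometric length. Both properties fail under gating.

\paragraph{Probabilistic and spline tools.}
Power laws for Brownian motion and square-root boundaries, and their relation to
zeros of Hermite and confluent hypergeometric functions, go back to
Breiman~\cite{breiman} and Shepp~\cite{shepp}; see also~\cite{uchiyama}.
Lemma~\ref{lem:persist} is a version of their argument. Our return-time proof
uses state-dependent drift in the sense of~\cite{meyn}.
Section~\ref{sec:inertial} uses the spline form of linear
estimation~\cite{kimeldorf}, Widman's hole-filling device~\cite{widman}, and
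Kahane's construction of Brownian slow points~\cite{kahane}. Geometric decay from
knot to knot is a familiar property of spline projections~\cite{ddw}.

\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm,
$\norm{\cdot}_k$ for the $L^k$ norm of a random variable, and $\Pi_U$ for the
orthogonal projector onto $U$. Constants $c,C>0$ may change from line to line.

\paragraph{Measurement model.}
We linearize in a camera-anchored chart as in~\cite{fky} and hold the Jacobians
fixed. The state is $x_t\in\R^d$, with $d=6$ for $\SE$, and
\[
x_{t+1}=x_t+w_t,\qquad y_{i,t}=J_ix_t+v_{i,t}\quad(1\le i\le n).
\]
The process covariance is positive definite, and its inverse is taken as the
metric, so $w_t\sim N(0,I)$. Each feature is whitened by its nominal covariance.

\paragraph{The gated filter.}
In each frame the filter visits $i=1,\dots,n$ in turn. With its current
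$(\hat x,P)$ and $J=J_i$, it forms
\[
\nu=y_{i,t}-J\hat x,\qquad S=JPJ^\top+I,\qquad K=PJ^\top S^{-1}.
\]
If $\nu^\top S^{-1}\nu\le\gamma$, it sets $\hat x^+=\hat x+K\nu$ and
$P^+=(I-KJ)P$. Otherwise it does nothing. The frame ends with the prediction
$P\leftarrow P+I$. The influence of the measurement is $K\nu$. For $J$ of full row
rank, standardizing it by its null covariance $KSK^\top$ gives
$\nu^\top S^{-1}\nu$, so this gate is the recursive form of the test
in~\cite{fky}. Put $e=x-\hat x$, and let $e_t,P_t$ be the values at the start of
frame $t$.

\begin{assumption}[Per-feature model]
\label{as:model}
\emph{(A1)} Each $J_i\ne0$, and $H=\sum_iJ_i^\top J_i\succ0$.
\emph{(A2)} All noises are independent, and $v_{i,t}$ has law
$(1-\varepsilon_i)N(0,I)+\varepsilon_i\mu_i$. Here $\varepsilon_i<1$, and $\mu_i$
is any law with finite second moment, not necessarily centered.
\emph{(A3)} $\gamma>m:=\max_i\rank J_i$, and $(e_0,P_0)$ is fixed with
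$P_0\succeq I$.
\end{assumption}

This assumption is in force through Section~\ref{sec:stability}. We use four
elementary facts.
\begin{itemize}
\item[(F1)] $(P^+)^{-1}=P^{-1}+J^\top J$, so always $P\succeq c_0I$ with
$c_0=1/(1+\norm H)$. After an acceptance, $JP^+J^\top\preceq I$ and
$|y-J\hat x^+|=|S^{-1}\nu|\le\sqrt\gamma$.
\item[(F2)] $\norm{MKS^{1/2}}\le\norm{MP^{1/2}}$ for every matrix $M$. Hence an
update moves $M\hat x$ by at most $\sqrt\gamma\,\norm{MP^{1/2}}$.
\item[(F3)] If $JU=0$ and $P\succeq a\Pi_U$, then $P^+\succeq a\Pi_U$. Indeed,
$u^\top P^+u$ is the minimum over $\alpha$ of
$(u-J^\top\alpha)^\top P(u-J^\top\alpha)+|\alpha|^2$.
\item[(F4)] While all accepted features have their rows in a subspace $O$, the
pair $(\Pi_Oe,\Pi_OP\Pi_O)$ follows the same recursion on $O$, with the same test
statistics for those features.
\end{itemize}

\section{Unobserved subspaces and the lock-out exponent}
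\label{sec:exponent}

For a set $F$ of features, let $U_F=\bigcap_{i\in F}\ker J_i$, and let
$O_F=U_F^\perp$ be its observable subspace. Call $F$ a \emph{flat} if it contains
every $j$ with $J_jU_F=0$, and \emph{proper} if $U_F\ne0$. The empty set is a
proper flat. For $j\notin F$, let $\Pi_{F,j}$ be the projector onto the range of
$\Pi_{U_F}J_j^\top$, which is the part of $U_F$ that feature $j$ sees.

\begin{definition}[Lock-out exponent]
For a proper flat $F$, put $N_F(x)=\min_{j\notin F}|\Pi_{F,j}x|$. Let
$\lambda_F(\gamma)$ be the bottom of the Dirichlet spectrum of
$-\frac12\Delta+\frac12x\cdot\nabla$, in $L^2$ of the standard Gaussian measure,
on
\[
D_F=\{x\in U_F:\ N_F(x)^2>\gamma\}.
\]
The \emph{lock-out exponent} is $\beta=\min_F\lambda_F(\gamma)$. We write
$\lambda^{(k)}(\gamma)$ for the same eigenvalue on $\{x\in\R^k:|x|^2>\gamma\}$.
\end{definition}

\begin{lemma}[Persistence]
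\label{lem:persist}
The function $\lambda_F$ is continuous. Let $B$ be standard Brownian motion in
$U_F$, and for $0<a<b$ let $\mathcal L$ be the event that $N_F(B_u)^2>\gamma u$ on
$[a,b]$. Then $\Prob(\mathcal L)\le(a/b)^{\lambda_F}$. For every $\epsilon>0$
there are $c>0$ and a compact set $\mathcal K\subset D_F$, independent of $a,b$,
with
\[
\Prob(\mathcal L,\ B_a\in\sqrt a\,\mathcal K)\ge c\,(a/b)^{\lambda_F+\epsilon}.
\]
\end{lemma}

\begin{proof}
The process $e^{-s/2}B_{e^s}$ is a stationary Ornstein--Uhlenbeck process. Let
$T_s$ be its semigroup killed outside $D_F$, and put $s=\log(b/a)$. Then
$\Prob(\mathcal L)=\langle1,T_s1\rangle\le e^{-\lambda_Fs}$. Take a unit vector
$f\in C_c^\infty(D_F)$ with Rayleigh quotient at most $\lambda_F+\epsilon$.
Jensen's inequality for its spectral measure gives
$\langle f,T_sf\rangle\ge e^{-(\lambda_F+\epsilon)s}$. This is the lower bound,
with $\mathcal K=\operatorname{supp}f$. Finally, the substitution
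$f=ge^{|x|^2/4}$ gives
\begin{equation}
\label{eq:osc}
\lambda_F+\tfrac14\dim U_F=\inf\Big\{\int\tfrac12|\nabla g|^2+\tfrac18|x|^2g^2:\
g\in C_c^\infty(D_F),\ \int g^2=1\Big\}.
\end{equation}
Changing $\gamma$ dilates $D_F$, which proves continuity.
\end{proof}

\begin{proposition}[Explicit values]
\label{prop:values}
\leavevmode
\begin{enumerate}
\item[(a)] $\lambda^{(m)}\le\beta\le\lambda^{(1)}$.
\item[(b)] For a calibrated perspective camera and $n\ge3$ points outside a set of
configurations of measure zero, $\beta=\lambda^{(2)}$.
\item[(c)] $\lambda^{(k)}$ is strictly increasing. It equals the integer $q\ge1$
at the largest zero of the Laguerre polynomial $L_q^{(k/2-1)}(\gamma/2)$. In
particular,
\[
\lambda^{(k)}(k)=1,\qquad\lambda^{(k)}\big(k+2+\sqrt{2(k+2)}\big)=2 .
\]
\end{enumerate}
Consequently $\beta>1$ under Assumption~\ref{as:model}.
\end{proposition}

\begin{proof}
(a) The event $\mathcal L$ keeps $\Pi_{F,j}B$, a Brownian motion of dimension at
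most $m$, outside the ball of radius $\sqrt{\gamma u}$. Adding coordinates
preserves this property, so Lemma~\ref{lem:persist} gives
$\lambda_F\ge\lambda^{(m)}$. If $F$ is a maximal proper flat, every $J_j$ with
$j\notin F$ is injective on $U_F$. Then
$\lambda_F=\lambda^{(\dim U_F)}\le\lambda^{(1)}$.

(b) At depth one, the image motions induced by twists are
\[
\big(a+cx-\omega y+x(px+qy),\ \ b+cy+\omega x+y(px+qy)\big),
\]
where the six coefficients are linear coordinates for the twist. Such a field
vanishes at $(1,0)$, $(-1,0)$ and $(0,2)$ only if all coefficients vanish. So the
determinant of three stacked Jacobians is a nonzero rational function, and
generically every three features have rank six. Every pair is then a maximal
proper flat with $\dim U_F=2=m$.

(c) The polynomial $L_q^{(k/2-1)}(|x|^2/2)$ is an eigenfunction with eigenvalue
$q$. It has one sign outside its largest zero, so it is a ground state there. By
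\eqref{eq:osc} ground states exist for every $\gamma$. They cannot vanish on an
open part of a component on which they are nonzero, so monotonicity is strict.
\end{proof}

\section{Accumulated influence}
\label{sec:influence}

Features blind to a subspace still move the estimate along it, through the
off-diagonal part of $P$. The gate selects their innovations, so we cannot rely on
cancellation. We show that the absolute values of these moves are summable.

A \emph{run} is a finite consecutive stretch of filter operations. Its \emph{rank}
is the dimension of the space spanned by the rows of the features accepted in it.

\begin{lemma}[Summable gains]
\label{lem:gains}
Along a run, let a vector $g$ be replaced by $(I-KJ)g$ at each acceptance and be
unchanged otherwise. Let $b_k=|S^{-1/2}Jg|$ just before the $k$-th acceptance.
Then
\[
\sum_kb_k\le C\Big(\sum_kb_k^2\Big)^{1/2}\le C\,|P^{-1/2}g|_{\rm start},
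\]
where $C$ depends only on $J_1,\dots,J_n$.
\end{lemma}

\begin{proof}
Put $\phi=g^\top P^{-1}g$. An acceptance lowers $\phi$ by exactly $b_k^2$, and a
prediction does not raise it. This gives the second inequality.

We prove the first by induction on the rank. By (F4) we may assume that the run
has full rank. Cut it into successive \emph{rounds}, each a shortest stretch of
full rank, and a remainder of lower rank. Let $A_\ell$ and $B_\ell$ be the sums of
$b_k$ and of $b_k^2$ over the $\ell$-th piece. A round without its last update has
lower rank, so $A_\ell\le C\sqrt{B_\ell}$ for every piece.

Consider the end of round $\ell$. Number its accepted features $1,2,\dots$ by their
last acceptance, most recent first. Let $s_1\le s_2\le\cdots$ be the numbers of
predictions since those acceptances, and put $U_i=\bigcap_{j<i}\ker J_j$. By (F1)
and (F3), $P\succeq(c_0+s_i)\Pi_{U_i}$ for every $i$. Average these inequalities.
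The spaces $U_i\ominus U_{i+1}$ decompose the state space, so
\[
\phi\le C\sum_i\frac{|\Pi_{U_i\ominus U_{i+1}}g|^2}{1+s_i}
\le C\sum_i\sum_{j\le i}\frac{|J_jg|^2}{1+s_i}
\le C\sum_j\frac{|J_jg|^2}{1+s_j}.
\]
The last acceptance of $j$ replaces $J_jg$ by $S^{-1}J_jg$, whose norm is at most
the corresponding $b_k$. After it, $\norm{J_jP^{1/2}}^2\le C(1+s_j)$ by (F1). By
(F2), each later update changes $J_jg$ by at most $C\sqrt{1+s_j}\,b_k$. Thus
$|J_jg|\le C\sqrt{1+s_j}\,A_\ell$, and
\[
\sum_{\ell'>\ell}B_{\ell'}\le\phi\le CA_\ell^2\le CB_\ell .
\]
The tail sums of $(B_\ell)$ therefore decay geometrically. Hence
$\sum A_\ell\le C\sum\sqrt{B_\ell}\le C(\sum B_\ell)^{1/2}$.
\end{proof}

Define the \emph{size} of the filter state as $V=1+|e|^2+\norm P$.

\begin{lemma}[Drift and growth]
\label{lem:growth}
\leavevmode
\begin{enumerate}
\item[(a)] If a run starts with covariance $P$ and all its accepted features
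annihilate $U$, then $\Pi_U\hat x$ moves by at most $C\norm P^{1/2}$.
\item[(b)] For all $k,t\ge1$ and every initial state,
$\norm{\max_{u\le t}V_u}_k\le C_k(V_0+t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a unit vector $a\in U$, start Lemma~\ref{lem:gains} from $g=Pa$. An update
maps $Pa$ to $(I-KJ)Pa$, and a prediction adds $a$. By (F4), $g$ and the current
$Pa$ always have the same component in $U^\perp$. Hence
$|a^\top K\nu|\le\sqrt\gamma\,b_k$, and these terms sum to at most
$C\norm P^{1/2}$.

(b) Suppose that along a run $\Omega\ge1$ bounds $\norm P^{1/2}$, all differences
$|x_u-x_{u'}|$, and the noises of all accepted measurements. We claim that
$\hat x$ moves by at most $C\Omega$, by induction on the rank. By (a) and (F4) we
may assume full rank.

Take the shortest initial stretch of full rank. It consists of a run of lower rank
and one update, so $\hat x$ varies by at most $C\Omega$ on it. By (F1), each
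feature $i$ accepted in it has $|J_ie|\le C\Omega$ just after acceptance, and
hence throughout the stretch. These features have full rank, so $|e|\le C\Omega$
at the start of the run. The shortest final stretch of full rank gives the same
bound at the end. The claim follows.

Now cut frames $0,\dots,t-1$ at the $M$ measurements with $|v_{i,u}|>\sqrt t$. The
claim and (F2) give
\[
\max_{u\le t}|\hat x_u-\hat x_0|\le C(M+1)\Big(\sqrt{V_0+t}+\max_{u\le t}|x_u-x_0|\Big).
\]
The count $M$ is a sum of independent indicators with mean at most
$\sum_i\E|v_{i,0}|^2$. All its moments are therefore bounded uniformly in $t$, and
(b) follows.
\end{proof}

\section{Stability under per-feature gating}
\label{sec:stability}

\begin{theorem}[Exact moment exponent]
\label{thm:main}
Under Assumption~\ref{as:model}, for every $p>0$,
\[
\sup_t\E|e_t|^p<\infty\quad\text{if }p<2(\beta-1),\qquad
\E|e_t|^p=t^{\,1+p/2-\beta+o(1)}\quad\text{if }p>2(\beta-1).
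\]
\end{theorem}

For a flat $F$, let $V^F$ be the size of the marginal state on $O_F$. The
\emph{$F$-filter} is the gated filter on $O_F$ that uses only the features in $F$,
started from this marginal and driven by the same noise. Write $\bar V_t$ for its
size; $\bar V\equiv1$ if $F=\emptyset$. By (F4) it agrees with the marginal until a
feature outside $F$ is accepted. It is independent of the noises $\Pi_{U_F}w_t$
and $v_{j,t}$, $j\notin F$. For $F\ne\emptyset$ it satisfies
Assumption~\ref{as:model}, so its own exponent exceeds one.

\begin{proposition}[Return to a bounded set]
\label{prop:return}
Let $1<q<\beta$. There are $L,C$ such that, from every initial state,
$\tau=\min\{t\ge1:V_t\le L\}$ satisfies
\begin{equation}
\label{eq:return}
\big\lVert\tau+\max_{t\le\tau}V_t\big\rVert_q\le CV_0 .
\end{equation}
Consequently, for $a,t\ge1$ and $\eta>0$,
\begin{align}
\Prob(V_u>a+\eta u\text{ for some }u\ge0)&\le C(V_0/a)^q+C\eta^{-1}a^{1-q},
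\label{eq:Q1}\\
\Prob(V_t>a)&\le C(V_0/t)^q+Ca^{1-q}.
\label{eq:Q2}
\end{align}
\end{proposition}

\begin{proof}
\emph{The consequences.}
The $k$-th return to $\{V\le L\}$ occurs at time at least $k$. Markov's inequality
and a union bound over excursions give \eqref{eq:Q1}. For \eqref{eq:Q2}, either
$\tau>t$ or we decompose at the last return before or at $t$. The second case has
probability at most $C\sum_{k\ge0}\max(a,k)^{-q}$.

We prove \eqref{eq:return} by induction on $d$. So for each proper flat $F$ we may
assume that the $F$-filter satisfies \eqref{eq:Q1} and \eqref{eq:Q2} with some
exponent $q'>1$.

\emph{Length of one lock-out.}
Fix a proper flat $F$, and write $U=U_F$ and $O=O_F$. Let $\zeta$ be the first
frame in which a feature outside $F$ is accepted. Choose
$\gamma_1<\gamma_2<\gamma_3<\gamma$ with $q_1:=\lambda_F(\gamma_1)>q$. We show
that, uniformly over states with $V_0\le\sigma$ and $V_0^F\le\delta\sigma$,
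\begin{equation}
\label{eq:lock}
\Prob(\zeta\ge\Lambda\sigma)\le C(\Lambda^{-q_1}+\delta^{q'})+o(1)
\qquad(\sigma\to\infty),
\end{equation}
where $C$ does not depend on $\Lambda\ge1$ or $\delta$.

Put $W_t=\Pi_U(x_t-x_0)$. Until a feature outside $F$ is accepted,
Lemma~\ref{lem:growth}(a) and (F3) give $|\Pi_Ue-W_t|\le C_1\sqrt\sigma$ and
$P\succeq t\Pi_U$ throughout frame $t$. Hence the statistic of a feature
$j\notin F$ satisfies
\begin{equation}
\label{eq:nis}
\nu^\top S^{-1}\nu\le\min_{\xi\in U}\Big\{\frac{|\xi|^2}t+|\nu-J_j\xi|^2\Big\}
\le\frac{|\Pi_{F,j}e|^2}t+|J_j\Pi_Oe+v_{j,t}|^2 .
\end{equation}
Fix $u_0\ge1$ with $\sqrt{\gamma_2}+(C_1+1)/\sqrt{u_0}\le\sqrt{\gamma_3}$. Let
$\rho$ be the first integer $t\ge u_0\sigma$ with $N_F(W_t)^2\le\gamma_2t$, and let
$j$ attain the minimum in $N_F(W_\rho)$. Brownian scaling, continuity of paths and
Lemma~\ref{lem:persist} give
\[
\Prob(\rho>\Lambda\sigma/2)\le(2u_0/\Lambda)^{q_1}+o(1).
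\]

Fix an integer $\ell$, and consider the frames $\rho,\dots,\rho+\ell-1$. With
probability $1-o(1)$ they all have $|W_t-W_\rho|\le\sqrt\sigma$. In that case the
first term on the right of \eqref{eq:nis} is at most $\gamma_3$.

Now condition on $W$, which fixes $\rho$ and $j$. By \eqref{eq:Q2} and Markov's
inequality, at least half of these frames have $\bar V_t\le a$, except with
probability $C(\delta^{q'}+a^{1-q'})$. In such a frame the error of the $F$-filter
stays below $C\sqrt a$, by (F2). Condition also on the $F$-filter. Because
$v_{j,t}$ has a Gaussian component, the second term in \eqref{eq:nis}, computed
from the $F$-filter, is at most $\gamma-\gamma_3$ with probability at least
$c(a)>0$. These events are independent over the frames, and any one of them forces
$\zeta<\rho+\ell$. Letting $\sigma\to\infty$, then $\ell\to\infty$, then
$a\to\infty$ proves \eqref{eq:lock}.

\emph{Contraction.}
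We prove the following statement by downward induction on the flat $F$.
\begin{quote}
$(\mathrm C_F)$ For every $\epsilon>0$ there are $\delta>0$ and
$\Lambda_*,\sigma_0<\infty$ with this property. If $\sigma\ge\sigma_0$,
$V_0\le\sigma$ and $V_0^F\le\delta\sigma$, then some stopping time
$\theta\le\Lambda_*\sigma$ has $\E V_\theta^q\le\epsilon\sigma^q$.
\end{quote}
For the full flat, take $\theta=0$ and $\delta^q=\epsilon$. For a proper flat, put
$\theta_1=\min(\zeta+1,\lceil\Lambda\sigma\rceil)$. Lemma~\ref{lem:growth}(b) gives
$\norm{V_{\theta_1}}_k\le C_k\Lambda\sigma$ for every $k$. We stop at $\theta_1$ on
three bad events, each contributing at most $\epsilon\sigma^q/4$.

The first is $\{\zeta\ge\Lambda\sigma\}$. Choose $k$ with $q_1(1-q/k)>q$. By
H\"older's inequality and \eqref{eq:lock}, its contribution is at most
\[
C(\Lambda\sigma)^q\big(\Lambda^{-q_1}+\delta^{q'}+o(1)\big)^{1-q/k}.
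\]
Fix $\Lambda$ large. The contribution is then small enough for all small $\delta$
and large $\sigma$.

The second is $\{V_{\theta_1}>\Lambda'\sigma\}$, where $\Lambda'\ge1$ is fixed so
large that the moment bound controls its contribution.

Let $\delta'$ be a constant that serves in $(\mathrm C_{F'})$, with accuracy
$\epsilon/(4\Lambda'^q)$, for all flats $F'\supsetneq F$. Outside the first two
events, let $j$ be the first accepted feature outside $F$, and let $F'$ be the
smallest flat containing $F\cup\{j\}$. Apply (F1) to that update, and (F2) to it
and to the rest of the frame. This gives
\[
V^{F'}_{\theta_1}\le C\big(\bar V_\zeta+|v_{j,\zeta}|^2+|w_\zeta|^2\big).
\]
The third bad event is that, outside the first two,
$V^{F'}_{\theta_1}>\delta'\sigma$. The largest squared noise in
$\lceil\Lambda\sigma\rceil$ frames is $o(\sigma)$ in probability, because second
moments are finite. With \eqref{eq:Q1} for the $F$-filter, this shows that the
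probability of the third event tends to zero as $\delta\to0$ and
$\sigma\to\infty$. Its contribution is at most $(\Lambda'\sigma)^q$ times that
probability.

Outside the bad events, continue from $\theta_1$ with the stopping time of
$(\mathrm C_{F'})$ at scale $\Lambda'\sigma$. This contributes at most
$\epsilon\sigma^q/4$ and proves $(\mathrm C_F)$.

\emph{Iteration.}
Apply $(\mathrm C_\emptyset)$ with $\epsilon=2^{-q}$ and $\sigma$ equal to the
current size. This is allowed whenever the size exceeds
$L:=\max(\sigma_0,1/\delta)$. Repeat until the size is at most $L$. Let $X_k$ be
the size at the start of stage $k\ge0$, and zero if that stage does not occur. Then
$\norm{X_k}_q\le2^{-k}V_0$. Stage $k$ lasts at most $\Lambda_*X_k$ frames. By
Lemma~\ref{lem:growth}(b), the largest size during it has $L^q$ norm at most
$C\norm{X_k}_q$. Summing over $k$ proves \eqref{eq:return} for $V_0>L$. If
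$V_0\le L$, run one frame first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.}
Fix $\epsilon>0$. H\"older's inequality, Lemma~\ref{lem:growth}(b) and
\eqref{eq:return} give
\[
\E[V_k^{p/2};\,\tau>k]\le C(1+k)^{p/2-\beta+\epsilon},
\]
uniformly over initial states of bounded size. Decomposing at the last return to
$\{V\le L\}$, we get
$\E V_t^{p/2}\le C\sum_{k\le t}(1+k)^{p/2-\beta+\epsilon}$. This proves both upper
bounds.

\emph{Lower bound.}
Since $\beta>1$, the upper bound with a small $p$ gives $L_1$ such that
$\Prob(V_u\le L_1)\ge\frac12$ for all $u$. Choose $F$ and $\gamma_1>\gamma$ with
$\lambda_F(\gamma_1)<\beta+\epsilon$, and write $U=U_F$, $O=O_F$. Fix a small
$\eta>0$ and then a large $t_0$. For $u\le t/2$, put
$X_s=\Pi_U(w_u+\dots+w_{u+s})$, and start the $F$-filter at frame $u+1$. Let
$\mathcal G_u$ be the event that $V_u\le L_1$, $|\Pi_Ow_u|\le1$, and, for all
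$0\le s\le t-u-1$ and $j\notin F$,
\[
N_F(X_s)^2>\gamma_1(t_0+s),\qquad
\max\big(\bar V_{u+1+s},\,|v_{j,u+1+s}|^2\big)\le\eta^2(t_0+s).
\]
On $\sqrt{t_0}\,\mathcal K$, the density of $X_0$ is at least a constant times that
of $B_{t_0}$. By Lemma~\ref{lem:persist}, the conditions on $X$ have probability at
least $ct^{-\beta-2\epsilon}$. They are independent of the remaining conditions.
Those have probability at least $c$ when $t_0$ is large, by (F2), \eqref{eq:Q1} and
the finite variance of the noise. So
$\Prob(\mathcal G_u)\ge ct^{-\beta-2\epsilon}$.

On $\mathcal G_u$ no feature outside $F$ is accepted in frames $u+1,\dots,t$. To
see this, suppose that none has been when $j\notin F$ is visited in frame $u+1+s$,
and put $T=t_0+s$. By Lemma~\ref{lem:growth}(a),
$|\Pi_Ue-X_s|\le C\sqrt{L_1}\le\eta\sqrt T$. Also $\norm P\le T$. Choose $\alpha$
with $|\alpha|\le C$ such that $\Pi_UJ_j^\top\alpha$ is the unit vector along
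$\Pi_{F,j}X_s$. The marginal on $O$ has size at most $C\eta^2T$, so
\[
\alpha^\top\nu\ge(\sqrt{\gamma_1}-C\eta)\sqrt T,\qquad
(\alpha^\top S\alpha)^{1/2}\le(1+C\eta)\sqrt T .
\]
Since $\nu^\top S^{-1}\nu\ge(\alpha^\top\nu)^2/\alpha^\top S\alpha$, the feature is
rejected when $\eta$ is small.

It follows that $|e_{u+1+s}|^2\ge\gamma(t_0+s)>L_1$ on $\mathcal G_u$. So $u$ is
the last time up to $t$ with $V_u\le L_1$, and the events $\mathcal G_u$ are
disjoint. Each forces $|e_t|^2\ge ct$. Summing over $u\le t/2$ gives
$\E|e_t|^p\ge ct^{1+p/2-\beta-2\epsilon}$.
\end{proof}

\section{Stability under inertial motion models}
\label{sec:inertial}

Now let the pose $z(u)\in\R^d$ satisfy $z^{(r-1)}(u)=z^{(r-1)}(0)+B_u$, where $B$
is standard Brownian motion. The cases $r=2$ and $r=3$ are the usual
constant-velocity and constant-acceleration models~\cite{barshalom}. The state is
the jet $\mathbf z(t)=(z,\dots,z^{(r-1)})(t)$. Frame $t\ge1$ supplies
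$y_t=z(t)+v_t$, with independent $v_t\sim N(0,R)$ and $R\succ0$. An example is the
least-squares pose of the frame, with $R=H^{-1}$.

The Kalman filter uses a frame if its statistic $\nu^\top S^{-1}\nu$ is at most
$\gamma$. In this section $e_t,P_t$ are the state error and covariance
\emph{after} frame $t$, with $e_0$ and $P_0\succ0$ fixed. Put
\[
\kappa_r=(2r-1)\Big(\frac{\Gamma(3/2)\,\Gamma(r)}{\Gamma(r+1/2)}\Big)^2,\qquad
\kappa_1=1,\quad\kappa_2=\tfrac43,\quad\kappa_3=\tfrac{64}{45}.
\]

\begin{theorem}[Every order]
\label{thm:inertial}
Let $r\ge1$. There is $C_*=C_*(r,d,R,P_0)$ such that, for every $p>0$:
\begin{enumerate}
\item[(a)] if $\gamma\ge C_*(1+p)$, then $\sup_t\E|e_t|^p<\infty$;
\item[(b)] if $\lambda^{(1)}(\gamma/\kappa_r)<1+(r-\frac12)p$, then
$\sup_t\E|e_t|^p=\infty$.
\end{enumerate}
\end{theorem}

A trial function on a unit interval in \eqref{eq:osc} gives
$\lambda^{(1)}(\gamma)\le(\sqrt\gamma+1)^2/8+\pi^2/2$. So (b) shows that linear
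growth in $p$ is necessary.

The plan for (a) is to find times at which the noise is small on all scales at
once. At such a time the filter recovers, whatever it accepted before. For a small
$\eta\in(0,\frac14]$ and an integer $T\ge1$, define
\[
\Xi_T=\max_{0\le a<b\le T}\Big(\frac{b-a}{T-a}\Big)^{\eta}
\frac{\osc_{[a,b]}B}{\sqrt{b-a}}
+\max_{1\le b\le T}\frac{|v_b|}{(T-b+1)^\eta},
\]
where $a,b$ are integers and $\osc_IB$ is the diameter of $B(I)$. Choose $c_0,C_0$
such that $c_0I\preceq P_0\preceq C_0I$, that $P_t\succeq c_0I$ always, and that
$P_t\preceq C_0I$ after any $r$ consecutive acceptances. This is possible because
the one-step process covariance is positive definite and $r$ samples determine a
polynomial of degree less than $r$.

\begin{lemma}[A bound for every acceptance pattern]
\label{lem:pattern}
There are $\eta,C$, depending only on $r,d,R,c_0,C_0$, with the following property.
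Start the Kalman filter from any $e_0$ and any $c_0I\preceq P_0\preceq C_0I$, and
give it any set $\mathcal A\subseteq\{1,\dots,T\}$ of frames. Then
\[
|P_T^{-1/2}e_T|\le C\big(\Xi_T+T^{-\eta}|P_0^{-1/2}e_0|\big).
\]
\end{lemma}

\begin{proof}
\emph{Representation.}
Call the elements of $\mathcal A$ knots. For $h$ in the Sobolev space
$H^r([0,T];\R^d)$, with jet $\mathbf h$, define the energy measure
\[
\En=|P_0^{-1/2}\mathbf h(0)|^2\delta_0+|h^{(r)}(u)|^2\,du
+\sum_{t\in\mathcal A}|R^{-1/2}h(t)|^2\delta_t .
\]
Its total mass is the square of a Hilbert norm. Given $\ell\in\R^{rd}$, let $h$
represent the functional $\varphi\mapsto\ell^\top\boldsymbol\varphi(T)$. The filter
estimate is the endpoint jet of the smoothing spline~\cite{kimeldorf}. Its normal
equations give $\ell^\top P_T\ell=\En([0,T])$ and
\begin{equation}
\label{eq:rep}
\ell^\top e_T=\mathbf h(0)^\top P_0^{-1}e_0+\int_0^Th^{(r)}\cdot dB
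-\sum_{t\in\mathcal A}h(t)^\top R^{-1}v_t .
\end{equation}
The function $h$ is orthogonal to every $\varphi$ whose jet vanishes at $T$. In
particular $h^{(r)}$ is a polynomial of degree less than $r$ between knots, and the
integral in \eqref{eq:rep} is defined pathwise. Normalize $\En([0,T])=1$. It
suffices to bound \eqref{eq:rep}.

\emph{A Poincar\'e inequality.}
Let $I\subseteq[0,T]$ be a closed interval with $|I|\ge1$. There is a polynomial
$\pi$ of degree less than $r$, vanishing at the knots in $I$, such that
\begin{equation}
\label{eq:poincare}
\sup_I|(h-\pi)^{(j)}|\le C|I|^{r-j-1/2}\En(I)^{1/2}\qquad(0\le j<r).
\end{equation}
If $I$ contains $0$ or at least $r$ knots, take $\pi=0$. Otherwise it has $k<r$
knots. Choose $\pi$ to vanish at them and to match the derivatives of $h$ of orders
$k,\dots,r-1$ at one point of $I$.

In every case, each coordinate of each $(h-\pi)^{(j)}$ is at most $C\En(I)^{1/2}$
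in absolute value somewhere in $I$. This follows from the atom at $0$, from the
matching, or from the mean value theorem for divided differences, since knots are
at least one apart. Integrating down from $j=r-1$ gives \eqref{eq:poincare}.
Consequently, for a smooth cutoff $0\le\chi\le1$ with
$|\chi^{(j)}|\le C|I|^{-j}$,
\begin{equation}
\label{eq:cutoff}
\int_I\big|(\chi(h-\pi))^{(r)}\big|^2\le C\En(I).
\end{equation}

\emph{Decay across knots.}
List the knots as $t_1>t_2>\cdots$. Let $I=[t_{k+r},t_k]$, and let $\chi$ equal $1$
to the left of $I$ and $0$ to its right. Orthogonality of $h$ to $\chi h$ and
\eqref{eq:cutoff} give $\En([0,t_{k+r}))\le C\En(I)$. Hence
$\En([0,t_{k+r}))\le\frac C{C+1}\En([0,t_k])$. Iterating, for some $\vartheta<1$,
\begin{equation}
\label{eq:knots}
\En([0,t_k])\le C\vartheta^k .
\end{equation}

\emph{Decay across scales.}
Put $I_\rho=[b-\rho,b+\rho]\cap[0,T]$, where $b\ge0$, $\rho\ge1$ and
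$b+2\rho\le T$. Let $\chi$ equal $1$ on $[b-\rho,b+\rho]$ and vanish outside
$(b-2\rho,b+2\rho)$. Test $h$ against $\chi(h-\pi)$, with $\pi$ chosen for
$I_{2\rho}$. The interval $I_\rho$ contributes $\En(I_\rho)$, and the other knots
contribute nonnegative terms. If $0\in I_{2\rho}\setminus I_\rho$, its term is at
least $-C\En(\{0\})$. So \eqref{eq:cutoff} gives
\[
\En(I_\rho)\le C\,\En(I_{2\rho}\setminus I_\rho)^{1/2}\,\En(I_{2\rho})^{1/2}.
\]
It follows that $\En(I_\rho)\le2^{-4\eta}\En(I_{2\rho})$ for a small fixed $\eta$.
Iterating from $\rho=b-a$, for integers $0\le a<b\le T$,
\begin{equation}
\label{eq:scales}
\En([a,b])\le C\Big(\frac{b-a}{T-a}\Big)^{4\eta}.
\end{equation}

\emph{Summation.}
The knots divide $[0,T]$ into gaps. Let $[a,b]$ be the $k$-th gap from the right.
On it $h^{(r)}$ is a polynomial. Integration by parts, equivalence of norms on
polynomials, and the geometric mean of \eqref{eq:knots} and \eqref{eq:scales} give
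\[
\Big|\int_a^bh^{(r)}\cdot dB\Big|
\le C\En([a,b])^{1/2}\frac{\osc_{[a,b]}B}{\sqrt{b-a}}\le C\vartheta^{k/4}\Xi_T .
\]
The same two bounds on $[t_k-1,t_k]$ show that the $k$-th knot contributes at most
$C\vartheta^{k/4}\Xi_T$ to \eqref{eq:rep}. By \eqref{eq:scales} on $[0,1]$, the
initial term is at most $CT^{-\eta}|P_0^{-1/2}e_0|$. Sum over $k$.
\end{proof}

\begin{lemma}[Slow times]
\label{lem:slow}
There are $c,\alpha_0>0$ such that, for every $\alpha\ge\alpha_0$ and every $T_0$,
\[
\Prob(\Xi_t>\alpha\text{ for all }T_0<t\le T)\le C(\alpha,T_0)\,T^{-c\alpha^2}
\qquad(T\ge1).
\]
\end{lemma}

\begin{proof}
Put $M_k=\min\{\Xi_t:2^{k-1}<t\le2^k\}$.

\emph{The medians of $M_k$ are bounded.}
Use L\'evy's construction of $B$ on $[0,2^k]$. It has independent standard Gaussian
coefficients $\xi_*=2^{-k/2}B_{2^k}$ and $\xi_I$, one for each dyadic interval with
$|I|\ge2$. For $I=[b-1,b]$, let $\xi_I$ be $|v_b|$ plus the supremum norm of the
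Brownian bridge on $I$. All these variables are independent and uniformly
sub-Gaussian.

For two dyadic intervals of equal length, $i\ge0$ positions apart, say that $I'$
\emph{kills} $I$ if $|\xi_{I'}|>\alpha\max(1,i)^\eta$. The right half of $[0,2^k]$
is alive if nothing kills it. A smaller interval is alive if its parent is alive
and nothing kills it.

Given $N$ living intervals on one level, let $X_{I'}$ count their children killed
by $I'$. The $X_{I'}$ are conditionally independent, and
$X_{I'}\le1+2(|\xi_{I'}|/\alpha)^{1/\eta}$. Use this bound for one factor of
$X_{I'}^2$ and sum over the $2N$ children. This gives
\[
\sum_{I'}\E X_{I'}\le\sum_{I'}\E X_{I'}^2\le2N\epsilon,
\]
where $\epsilon\to0$ as $\alpha\to\infty$. For $\epsilon\le\frac18$, Chebyshev's
inequality shows that more than $N/2$ children die with probability at most
$32\epsilon/N$. Otherwise the population grows by the factor $3/2$. The failure
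probabilities sum to at most $96\epsilon$. So for a large fixed $\alpha$, with
probability above $\frac12$, some unit interval is alive and
$|\xi_*|,|\xi_{[0,2^k]}|\le\alpha$. The right endpoint $t$ of that interval
satisfies
\[
|\xi_I|\le\alpha\big(1+\operatorname{dist}(t,I)/|I|\big)^\eta\quad\text{for all }I.
\]

Let $[a,b]\subseteq[0,t]$ have length $\ell$. The level $|I|=2^j$ contributes to
$\osc_{[a,b]}B$ at most $C\alpha2^{j/2}((t-a)/2^j)^\eta$ if $2^j\le\ell$, and at
most $C\alpha\ell2^{-j/2}((t-a)/\ell)^\eta$ otherwise. Summing over $j$ gives
$\Xi_t\le C\alpha$.

\emph{Concentration.}
Each $\Xi_t$ is a seminorm of the Gaussian noise $(B,v)$. Consider a
Cameron--Martin shift with norm $u_j$ on $D_j=(2^{j-1},2^j]$, where $D_0=[0,1]$. By
Cauchy--Schwarz and $\eta\le\frac12$, the shift changes the term $[a,b]$ of $\Xi_t$
by at most $\sum_j(|[a,b]\cap D_j|/(t-a))^\eta u_j$. The same holds, up to a
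constant, for the term $v_b$ with $a=b-1$. So $M_k$ changes by at most
$C\sum_{j\le k}2^{-\eta(k-j)}u_j$. Thus $M_k$ is $C$-Lipschitz, and
$\sum_{k\le N}M_k$ is $C\sqrt N$-Lipschitz.

A $\kappa$-Lipschitz function of Gaussian noise exceeds its mean, or its median, by
$x$ with probability at most $e^{-x^2/2\kappa^2}$~\cite{ledoux}. Hence
$\E M_k\le C$. For $N=\lfloor\log_2T\rfloor$ and large $T$, the event in the lemma
forces $\sum_{k\le N}M_k\ge\alpha N/2$. For large $\alpha$ this has probability at
most $e^{-c\alpha^2N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inertial}]
(a) Let $\mathcal R$ be the set of states with $c_0I\preceq P\preceq C_0I$ and
$e^\top P^{-1}e\le\gamma$. Start in $\mathcal R$ or at the given initial state, and
let $\tau\ge1$ be the next visit to $\mathcal R$.

The square root of the statistic in frame $t$ is at most
$|P^{-1/2}e|+|R^{-1/2}v_t|$, where $(e,P)$ is the predicted state.
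Lemma~\ref{lem:pattern} applies to this state as well. Also $\Xi_{t-j}\le C\Xi_t$
for $j<r$. So there are $\kappa>0$ and $T_0$, independent of $\gamma\ge1$, with the
following property. If $t>T_0$ and $\Xi_t\le\kappa\sqrt\gamma$, then frames
$t-r+1,\dots,t$ are accepted and the state at $t$ lies in $\mathcal R$. For large
$\gamma$, Lemma~\ref{lem:slow} gives $\Prob(\tau>s)\le C_\gamma s^{-c\gamma}$, with
$c$ independent of $\gamma$.

Moreover $\norm{P_s}\le Cs^{2r-1}$ and $\norm{\Xi_s}_k\le C_k\sqrt s$. So
Lemma~\ref{lem:pattern} gives $\E|e_s|^{2p}\le C_{\gamma,p}s^{2rp}$. Decomposing at
the last visit to $\mathcal R$ and using Cauchy--Schwarz,
\[
\sup_t\E|e_t|^p\le C_{\gamma,p}\sum_{s\ge1}s^{rp-c\gamma/2}.
\]
This is finite for $\gamma\ge C_*(1+p)$.

(b) Suppose the moments are bounded, so that the errors are tight. Since
$S\succeq R$, a frame with bounded predicted error is accepted with conditional
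probability bounded below. Apply this $r$ times, each time enlarging the error bound
so that tightness removes at most half of the probability obtained so far. We get
$c,L>0$ such that, for every $u\ge r$, with probability at least $c$ the frames
$u-r+1,\dots,u$ are accepted and $|e_u|\le L$. On this event $P_u\preceq C_0I$.

Choose $\gamma_1>\gamma/\kappa_r$ and $q$ with
$\lambda^{(1)}(\gamma_1)<q<1+(r-\frac12)p$. Put $s=t-u$, and let $W_w$ be the first
coordinate of $B_{u+w}-B_u$. By Lemma~\ref{lem:persist} and symmetry, with
probability at least $cs^{-q}$ we have $W_w>\sqrt{\gamma_1w}$ on $[1,s]$ and
$W\ge-1$ on $[0,1]$. Integrate $r-1$ times. As long as no frame after $u$ has been
accepted, the first coordinate of the predicted error in frame $u+j$ is at least
\[
\sqrt{\gamma_1}\,\frac{\Gamma(3/2)}{\Gamma(r+1/2)}\,j^{r-1/2}-Cj^{r-1},
\qquad\text{while}\qquad
S_{11}\le\frac{j^{2r-1}}{(2r-1)\Gamma(r)^2}+Cj^{2r-2}.
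\]
The statistic is at least $\nu_1^2/S_{11}$, and $\kappa_r\gamma_1>\gamma$. So for a
large fixed $j_0$, frame $u+j$ is rejected whenever $j>j_0$ and
$|v_{u+j}|\le j^{1/4}$. These noise bounds hold for all $j>j_0$ with probability at
least $\frac12$. The first $j_0$ gates have bounded size, so, given $B$, those
frames are all rejected with probability at least $c$.

Thus, for large $s$, with probability at least $cs^{-q}$ the last accepted frame up
to $t$ is $u$ and $|e_t|\ge cs^{r-1/2}$. These events are disjoint for different
$u$. Hence, for a fixed $s_0$,
\[
\E|e_t|^p\ge c\sum_{s_0\le s\le t-r}s^{(r-1/2)p-q}\longrightarrow\infty,
\]
a contradiction.
\end{proof}

\section{Diagnostics}
\label{sec:diagnostics}

Table~\ref{tab:gates} takes $p=2$. Its first three rows follow from
Theorem~\ref{thm:main} and Proposition~\ref{prop:values}. The last two follow from
Theorem~\ref{thm:inertial}, using $\lambda^{(1)}(\gamma)=4$ at
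$\sqrt\gamma\approx4.1445$ and $\lambda^{(1)}(\gamma)=6$ at
$\sqrt\gamma\approx5.5009$.

\begin{table}[ht]
\centering\small
\caption{Gate needed for bounded mean-square error. The first three thresholds are
sharp among gates $\gamma>m$. In the last two rows every sufficiently large gate
works.}
\label{tab:gates}
\begin{tabular}{lllc}
\toprule
motion model & gates & threshold & $95\%$ gate\\
\midrule
random walk & scalar, any geometry & $3+\sqrt6\approx5.45$ & $3.84$\\
random walk & one per image point, generic scene & $4+2\sqrt2\approx6.83$ & $5.99$\\
random walk & one on the 6-dof pose & $12$ & $12.59$\\
constant velocity & one on the 6-dof pose & $>22.9$ & $12.59$\\
constant acceleration & one on the 6-dof pose & $>43.0$ & $12.59$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{(D1) Splitting a gate can destabilize it.}
At the $95\%$ level, one joint gate on the pose is mean-square stable under the
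random-walk model, and per-feature gates are not. Two features stay accepted while
all others see the same two-dimensional error and are rejected together.

\paragraph{(D2) Good conditioning does not certify stability.}
The spectrum of $H$ does not appear in the table. The observability that is lost in
a lock-out is that of the accepted features.

\paragraph{(D3) Inertia needs a much wider gate.}
For the constant-velocity model, a scalar $4.7$-sigma gate and the six-dimensional
$99.9\%$ gate ($22.46$) both give unbounded mean-square error, even without
outliers.

\section{Discussion and limitations}
\label{sec:discussion}

The results concern linearized models with fixed Jacobians, and we report no
experiments. They determine exponents and not prefactors. With many features,
entering a lock-out may be so unlikely that the growth in Theorem~\ref{thm:main}
appears only over very long horizons. That theorem does not decide the boundary
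case $p=2(\beta-1)$, and it does not cover gates $\gamma\le m$. It also excludes
outliers that have infinite variance or are correlated in time, such as a
persistently moving object.

In Theorem~\ref{thm:inertial} the order in $p$ is sharp, but $C_*$ is not explicit.
Combining per-feature gates with $r\ge2$ remains open. Our proof of
\eqref{eq:poincare} uses the fact that all pose coordinates are observed at the
same times.

\section{Conclusion}
\label{sec:conclusion}

Inside a recursive estimator, the standardized influence test of~\cite{fky} can
keep a subspace unobserved for a time with a power-law tail. Under a random-walk
model, the lock-out exponent measures this effect exactly for every feature
geometry. Under inertial models of every order, a fixed frame-level gate still
controls any given moment, but it must be much wider than the usual chi-square
quantiles.

\begin{thebibliography}{99}\small
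\bibitem{fky} J.-M. Feng, H.-H. Kao, and S.-W. Yu. The Geometric Observability
Index: Influence, Fisher information, and weak observability in SE(3) pose
estimation. arXiv:2602.05582, 2026.
\bibitem{barshalom} Y. Bar-Shalom, X. R. Li, and T. Kirubarajan. \emph{Estimation
with Applications to Tracking and Navigation}. Wiley, 2001.
\bibitem{mourikis} M. Li and A. I. Mourikis. High-precision, consistent EKF-based
visual-inertial odometry. \emph{Int. J. Robotics Research} 32, 2013.
\bibitem{or} B. Or. Selection-induced contraction of innovation statistics in gated
Kalman filters. arXiv:2512.18508, 2025.
\bibitem{yangboyd} A. Yang and S. Boyd. Iteratively saturated Kalman filtering.
Preprint, 2025.
\bibitem{sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla,
M. I. Jordan, and S. S. Sastry. Kalman filtering with intermittent observations.
\emph{IEEE Trans. Automatic Control} 49, 2004.
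\bibitem{breiman} L. Breiman. First exit times from a square root boundary.
\emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, 1967.
\bibitem{shepp} L. A. Shepp. A first passage problem for the Wiener process.
\emph{Ann. Math. Statist.} 38, 1967.
\bibitem{uchiyama} K. Uchiyama. Brownian first exit from and sojourn over one sided
moving boundary and application. \emph{Z. Wahrsch. Verw. Gebiete} 54, 1980.
\bibitem{meyn} S. P. Meyn and R. L. Tweedie. State-dependent criteria for
convergence of Markov chains. \emph{Ann. Appl. Probab.} 4, 1994.
\bibitem{kimeldorf} G. S. Kimeldorf and G. Wahba. A correspondence between Bayesian
estimation on stochastic processes and smoothing by splines. \emph{Ann. Math.
Statist.} 41, 1970.
\bibitem{widman} K.-O. Widman. H\"older continuity of solutions of elliptic
systems. \emph{Manuscripta Math.} 5, 1971.
\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed.
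Cambridge University Press, 1985.
\bibitem{ddw} J. Douglas, T. Dupont, and L. Wahlbin. Optimal $L_\infty$ error
estimates for Galerkin approximations to solutions of two-point boundary value
problems. \emph{Math. Comp.} 29, 1975.
\bibitem{ledoux} M. Ledoux. Isoperimetry and Gaussian analysis. \emph{Lecture Notes
in Mathematics} 1648, Springer, 1996.
\end{thebibliography}

\end{document}
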